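# Resource-Aware Control via Anchored Pricing for Congestion Games: Converging Prices with Finite-Time Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Congestion games describe networked systems in which selfish users share resources of limited capacity. For users who learn by Hedge from noisy costs, Tampubolon, Ceribasic and Boche gave a resource-centric pricing rule with mean-square price error $O(1)$ and expected cumulative capacity violation $O(\sqrt n)$ after $n$ rounds. We give a resource-centric rule whose posted prices converge to the set of equilibrium prices. In the same model, the expected price error is $\tilde O(n^{-1/4})$, both in round $n$ and on average, and the cumulative violation is zero with probability tending to one. For noise of bounded conditional variance, the two earlier bounds improve to $\tilde O(n^{-1/2})$ and $O(1)$. The rule needs no tuning, and its guarantee depends on the users only through their regret. We also prove that the exponent $1/4$ for the average price error is optimal among all rules with expected violation $o(n^{3/4})$.

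## I. Introduction

Roads, communication links and power lines are shared by users who decide for themselves how to use them. The operator has to prevent overload, usually without knowing who the users are or what they want.

Congestion games [2], [3] are the standard model of such systems, and prices are a natural means of controlling them. Resource-centric prices, which each resource computes from its own load, are particularly convenient. They require no communication between resources and no reports from users.

Tampubolon, Ceribasic and Boche [1] analyzed such a rule for noisy Hedge learners with step size of order $n^{-1/2}$. Their Theorem 1 bounds $\mathbb E\|\Lambda(n)-\lambda_*\|_2^2$, where $\Lambda(n)$ is the posted price and $\lambda_*$ is an equilibrium price. Their Corollary 2 deduces an expected cumulative violation of $O(\sqrt n)$. The first bound is a constant that does not decrease with $n$, so it allows users to be substantially overcharged or undercharged however long the system runs.

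*Our Contributions:* We propose a rule in which each resource anchors its price at the average of its own past prices. Theorem 1 bounds the price error, the violation and the delay along every sequence of play, in terms of the users' regret. For Hedge learners it gives the following comparison, where PE is the distance to the set of equilibrium prices and ACV is the cumulative violation.

| Rule | Noise | $\mathbb E\,\mathrm{PE}(n)$ | $\mathbb E\,\mathrm{PE}(n)^2$ | $\mathbb E\,\mathrm{ACV}(n)$ |
|---|---|---|---|---|
| [1] | any of the three below | $O(1)$ | $O(1)$ | $O(\sqrt n)$ |
| Ours | bounded variance | $\tilde O(n^{-1/4})$ | $\tilde O(n^{-1/12})$ | $O(n^{3/8})$ |
| Ours | bounded conditional variance | $\tilde O(n^{-1/4})$ | $\tilde O(n^{-1/2})$ | $O(1)$ |
| Ours | bounded | $\tilde O(n^{-1/4})$ | $\tilde O(n^{-1/2})$ | $e^{-\Omega(n^{3/4})}$ |

The assumptions on the game are those of [1]. Losses may be flat, and neither the equilibrium load nor the equilibrium price has to be unique. Theorem 3 shows that our bound on the time-averaged price error is optimal up to logarithmic factors, even against a regulator who knows the game.

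*Relation to prior work:* No-regret play in congestion games without prices was studied in [4]. The sequel [5] to [1] proves asymptotic convergence of play under decaying step sizes, and an $\tilde O(n^{-1/2})$ violation bound for the averaged action. For strongly monotone games under gradient play, Chandak, Bistritz and Bambos [6] prove almost sure convergence of the prices and a rate for the constraint residual. A mean-square rate $O(1/n)$ is known when both the fast and the slow update are contractions [7], which our assumptions do not imply. The tolling methods of [8], [9] assume that users answer each toll with an approximate equilibrium or a best response.

In online optimization with long-term constraints, zero violation [10], constant violation [11] and feasibility in every round [12] are attainable by designing the learner's update. Here the learners are not ours to design, and the prices must converge as well. We know of no earlier convergence rate for posted prices against general no-regret users under the assumptions of [1].

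Several ingredients are borrowed. Tightening a constraint to cancel its violation appears in [10]. The near-optimality of averaged no-regret play is classical [13]. Restarting from an average under an error bound appears in [14]. The closest idea is that of Gao et al. [15], who localize dual updates around a learned multiplier in online linear programming with i.i.d. inputs. Their improved rates assume a unique multiplier. Our hyperbolic-sine response comes from the hyperbolic entropy of [16].

*Basic Notions and Notations:* We write $[n]=\{1,\dots,n\}$, $[\cdot]_+$ for the entrywise positive part, $\mathbf 1$ for the all-ones vector, and $\Pi_I$ for the projection onto an interval $I$. The notation $\tilde O$ hides powers of $\log n$. The letter $C$ denotes a positive constant that may change from line to line and, unless stated otherwise, depends only on the game. Random processes are adapted to a filtration $(\mathcal F_k)$.

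## II. Setting

*Congestion Game:* There are $N$ agents and a finite set $\mathcal R$ of resources. Agent $i$ has a demand $m_i>0$ and a nonempty family $\mathfrak P_i\subseteq 2^{\mathcal R}$ of bundles. It splits its demand according to a probability vector $\mu^{(i)}$ on $\mathfrak P_i$. A profile $\mu$ produces the loads
$$\phi_r(\mu)=\sum_{i=1}^N m_i\sum_{\mathcal P\in\mathfrak P_i:\,r\in\mathcal P}\mu^{(i)}_{\mathcal P}.$$
The attainable load vectors form a polytope $\mathcal Z$. Resource $r$ has a capacity $L_r>0$ and a loss function $\ell_r$, and we put $\ell(z)=(\ell_r(z_r))_{r\in\mathcal R}$.

**Assumption 1:** Every loss $\ell_r$ is a non-decreasing, convex and continuous real function on $[0,\infty)$.

**Assumption 2 (Slater's Condition):** Some $z\in\mathcal Z$ has $z_r<L_r$ for all $r$.

The potential $V(z)=\sum_r\int_0^{z_r}\ell_r(t)\,dt$ is convex with gradient $\ell$. Fix a minimizer $z_*$ of $V$ over $\{z\in\mathcal Z:z\le L\}$, and put $V_*=V(z_*)$ and $\ell_*=\ell(z_*)$. The *equilibrium prices* are the Lagrange multipliers of this program, that is, the vectors $\lambda\ge0$ with
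$$\langle\lambda,L-z_*\rangle=0,\qquad \langle\ell_*+\lambda,z-z_*\rangle\ge0\quad\text{for all }z\in\mathcal Z.\tag{1}$$
They charge only saturated resources and make $z_*$ a Wardrop equilibrium. By convex duality and Assumption 2, their set $\mathcal L_*$ is nonempty, compact and independent of the choice of $z_*$.

*Performance Measures:* In round $k\ge1$ the resources post prices $\Lambda(k)$ and the agents play $\mu(k)$. Write $\phi(k)=\phi(\mu(k))$ and $\Gamma(k)=\phi(k)-L$. The price error, aggregated capacity violation and aggregated delay are
$$\mathrm{PE}(n)=\min_{\lambda\in\mathcal L_*}\|\Lambda(n)-\lambda\|_2,\qquad \mathrm{ACV}(n)=\Big\|\Big[\sum_{k=1}^n\Gamma(k)\Big]_+\Big\|_2,$$
$$\mathrm{AD}(n)=\sum_{k=1}^n\langle\ell(\phi(k)),\phi(k)\rangle .$$
When the multiplier is unique, $\mathrm{PE}(n)$ is exactly the distance in [1, Theorem 1]. Unlike [1], we weight each agent's delay by its demand.

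The unit cost of bundle $\mathcal P$ is $g^{(i)}_{\mathcal P}(k)=\sum_{r\in\mathcal P}\big(\ell_r(\phi_r(k))+\Lambda_r(k)\big)$. With $e_{\mathcal P}$ the corresponding unit vector, the regret of the population is
$$\begin{aligned}\mathrm{Reg}(n)&=\sum_{i=1}^N m_i\max_{\mathcal P\in\mathfrak P_i}\sum_{k=1}^n\langle g^{(i)}(k),\mu^{(i)}(k)-e_{\mathcal P}\rangle\\&=\max_{z\in\mathcal Z}\sum_{k=1}^n\langle\ell(\phi(k))+\Lambda(k),\phi(k)-z\rangle.\end{aligned}\tag{2}$$

## III. Resource-Centric Anchored Pricing for Congestion Games

*Population Dynamic via Score and Hedge Strategy:* Theorem 1 allows arbitrary play. For the comparison with [1] we use the learners of that paper, allowing each its own step size.

> **Algorithm 1: Hedge with Prices (agent $i$)**
>
> **Require:** horizon $n$ and step size $\gamma_i>0$. Set $Y^{(i)}(1)=0$.
>
> For $k=1,\dots,n$:
> 1. Play $\mu^{(i)}_{\mathcal P}(k)\propto\exp\big(Y^{(i)}_{\mathcal P}(k)\big)$.
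> 2. Observe $\hat g^{(i)}(k)=g^{(i)}(k)+\xi^{(i)}(k+1)$.
> 3. Set $Y^{(i)}(k+1)=Y^{(i)}(k)-\gamma_i\hat g^{(i)}(k)$.

The noise $\xi=(\xi^{(i)})_i$ is a martingale difference sequence. We consider three increasingly strong conditions, each imposed for all $k$:

- **(N1)** $\mathbb E\|\xi(k+1)\|_\infty^2\le\sigma^2$.
- **(N2)** $\mathbb E[\|\xi(k+1)\|_\infty^2\mid\mathcal F_k]\le\sigma^2$ almost surely.
- **(N3)** $\|\xi(k+1)\|_\infty\le\sigma$ almost surely.

Condition (N1) is the one in [1, Corollary 2]. It coincides with (N2) when the noise is independent of the past.

*Pricing Algorithm:* Time is divided into epochs $I_j=\{T_j,\dots,2T_j-1\}$, where $T_j=2^{j-1}$ and $j\ge1$. Epoch $j$ has a margin, a scale and a price cap:
$$\varepsilon_j=T_j^{-1/4},\qquad S_j=T_j^{3/4}/j^3,\qquad U_j=T_j^{1/6}.$$

> **Algorithm 2: Anchored Pricing (resource $r$)**
>
> For $j=1,2,\dots$:
> 1. Let the anchor $a_{j,r}$ be the average of $\Lambda_r(1),\dots,\Lambda_r(T_j-1)$, with $a_{1,r}=0$. Set $q=0$.
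> 2. In each round $k\in I_j$, post
> $$\Lambda_r(k)=f_{j,r}(q):=\Pi_{[0,U_j]}\big(a_{j,r}+\varepsilon_j\sinh(q/S_j)\big).$$
> Then observe the load and set $q\leftarrow q+\phi_r(k)-L_r+\varepsilon_j$.

The anchor is the current estimate of an equilibrium price. A moderate backlog $q$ moves the price very little. A large backlog moves it exponentially fast, so a poor anchor is corrected before much overload accumulates.

The margin builds a reserve of order $n^{3/4}$ that absorbs the remaining overload. It also draws the anchors toward the equilibrium prices of largest sum, which lets the analysis handle non-unique multipliers.

*Relation between Algorithms 1 and 2:* The two algorithms interact only through loads and prices. A resource uses the round number, its capacity and its own past loads, and it posts its price before the agents move. It does not use the horizon, the step sizes, the noise level or any other information about the game.

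## IV. Performance Analysis

The behavior of the agents enters through the single quantity
$$B_n=\sqrt n+\max_{k\in[n]}[\mathrm{Reg}(k)]_+ .$$

**Theorem 1:** *Under Assumptions 1 and 2 there is a constant $C$, depending only on the game, with the following property. For every sequence of profiles and every $n\ge1$, Algorithm 2 satisfies*
$$\mathrm{PE}(n)\le C\,B_n\,n^{-3/4}\log^3(2n),\tag{3}$$
$$\mathrm{ACV}(n)\le C\,B_n^{6/7}\;\mathbb 1\{CB_n\ge n^{7/8}\},\tag{4}$$
$$\mathrm{AD}(n)\le n\langle\ell_*,z_*\rangle+C\sqrt{nB_n}.\tag{5}$$

**Remark 1:** Suppose that $B_n=o(n^{3/4}/\log^3 n)$. Then the prices converge to $\mathcal L_*$, the cumulative violation is zero from some round on, and the average delay is asymptotically at most its equilibrium value. The agents may use different algorithms and different kinds of feedback.

All proofs are deferred to the Appendix. For Hedge, the regret itself depends on the size of the prices. Bound (3) is strong enough to control this dependence.

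**Corollary 2:** *Let Assumptions 1 and 2 hold, and run Algorithms 1 and 2 with $\gamma_i=c_i/\sqrt n$ for constants $c_i>0$. Below, $C$ may also depend on $\sigma$ and the $c_i$.*

*(a) Under (N1),*
$$\mathbb E\,\mathrm{PE}(n)+\frac1n\sum_{k=1}^n\mathbb E\,\mathrm{PE}(k)\le \frac{C\log^3(2n)}{n^{1/4}},\qquad \mathbb E\,\mathrm{PE}(n)^2\le \frac{C\log^3(2n)}{n^{1/12}},$$
$$\mathbb E\,\mathrm{ACV}(n)\le Cn^{3/8},\qquad \mathbb P(\mathrm{ACV}(n)>0)\le Cn^{-3/8},$$
*and $\mathbb E\,\mathrm{AD}(n)\le n\langle\ell_*,z_*\rangle+Cn^{3/4}$.*

*(b) Under (N2), in addition,*
$$\mathbb E\,\mathrm{PE}(n)^2\le Cn^{-1/2}\log^6(2n),\qquad \mathbb E\,\mathrm{ACV}(n)\le C.$$

*(c) Under (N3), both $\mathbb E\,\mathrm{ACV}(n)$ and $\mathbb P(\mathrm{ACV}(n)>0)$ are at most $C\exp(-n^{3/4}/C)$.*

**Remark 2:** The constants involve a Hoffman constant of the game and may be large, so the improvement over [1] concerns the dependence on $n$. There is also an initial phase in which slow learners may face prices as high as the cap. Up to logarithms, the bound on $\mathbb E\,\mathrm{PE}(k)$ becomes small once $k\gg n^{2/3}$.

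## V. Lower Bound on a Two-Link Network

**Game Setting:** One agent with unit demand chooses between the bundles $\{1\}$ and $\{2\}$. The losses and capacities are
$$\ell_1(t)=0,\qquad \ell_2(t)=1+[t-\tfrac12]_+,\qquad L=(\tfrac12,2).$$
Assumptions 1 and 2 hold, $z_*=(\frac12,\frac12)$, and (1) gives the unique equilibrium price $\lambda_*=(1,0)$.

**Parameter Setting:** The agent runs Algorithm 1 with step size $\gamma\in(0,1]$. The noise is $\xi(k+1)=(0,\zeta(k+1))$, where $\zeta(k+1)$ is a uniform random sign independent of $\mathcal F_k$. Thus (N3) holds.

**Performance Evaluation:** The regulator may know the game, observe the entire past, randomize and pay subsidies.

**Theorem 3:** *In this game, every adapted price sequence satisfies*
$$6\,\mathbb E\,\mathrm{ACV}(n)+26\sum_{k=1}^n\mathbb E\,\mathrm{PE}(k)\ \ge\ n\sqrt\gamma-\frac6{\sqrt\gamma}-38\sqrt n .$$
*In particular, if $\gamma=c/\sqrt n$ and $\mathbb E\,\mathrm{ACV}(n)=o(n^{3/4})$, then $\frac1n\sum_{k=1}^n\mathbb E\,\mathrm{PE}(k)=\Omega(n^{-1/4})$.*

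The time-averaged bound in Corollary 2(a) is therefore optimal up to the factor $\log^3(2n)$. The averaging in Theorem 3 is necessary, since an informed regulator can post $\lambda_*$ in the last round. The theorem also shows that posting the exact equilibrium price in every round causes an expected violation of $\Omega(n^{3/4})$.

## VI. Summary, Discussion, and Future Work

Resources that see only their own loads can make their prices converge and eliminate the cumulative violation, for any population with sufficiently small regret. For noisy Hedge learners with step sizes of order $n^{-1/2}$, the best worst-case average price error compatible with violation $o(n^{3/4})$ is $n^{-1/4}$ up to logarithms.

We do not know whether the logarithms are needed, and we do not claim that the exponents $1/12$ and $3/8$ under (N1) are optimal. The margin may leave a total capacity of order $n^{3/4}$ unused. It would be interesting to reduce this for Hedge learners, and to treat capacities that violate Assumption 2.

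## Appendix

### A. Additional Notations

- Let $m=\sum_i m_i$. By Assumption 1, the slopes of $\ell_r$ on $[0,m]$ lie in $[0,\ell_r(m+1)-\ell_r(m)]$. Let $K>0$ be a common Lipschitz constant on $[0,m]$, and let $K_0=\frac K2\max_{z,z'\in\mathcal Z}\|z-z'\|_2^2$.
- Let $s=\max_{\lambda\in\mathcal L_*}\|\lambda\|_1$ and $w(\lambda)=\langle\mathbf 1,\lambda\rangle-s$.
- Let $\mathcal L_\circ=\{\lambda\in\mathcal L_*:w(\lambda)=0\}$, and let $D(\lambda)$ be the $\|\cdot\|_1$-distance from $\lambda$ to $\mathcal L_\circ$. Then $w\le D$ and $\mathrm{PE}(k)\le D(\Lambda(k))$.
- Let $G(\lambda)=\max_{z\in\mathcal Z}\{\langle\ell_*,z_*-z\rangle+\langle\lambda,L-z\rangle\}$.
- Let $\bar\Lambda(k)=\frac1k\sum_{\tau\le k}\Lambda(\tau)$, so that $a_j=\bar\Lambda(T_j-1)$ for $j\ge2$.
- For $k\in I_j$, put $\varepsilon(k)=\varepsilon_j$, $q_r(k)=\sum_{\tau=T_j}^k(\Gamma_r(\tau)+\varepsilon_j)$, and
$$F(k)=\sum_{r\in\mathcal R}\Big(S_j\,|f_{j,r}(q_r(k))-a_{j,r}|+\frac{U_j}2\,[q_r(k)-jS_j]_+\Big)\ge0.$$

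### B. Auxiliary Statements

We use Hoffman's theorem [17]: for a solvable finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation of an inequality at that point.

**Lemma 4:** *There is $H\ge1$ such that every $\lambda\ge0$ satisfies*
$$G(\lambda)\ge0,\qquad w(\lambda)\le HG(\lambda),\qquad D(\lambda)\le H\big(2HG(\lambda)-w(\lambda)\big).$$

*Proof:* We have
$$G(\lambda)=\langle\lambda,L-z_*\rangle+\max_{z\in\mathcal Z}\langle\ell_*+\lambda,z_*-z\rangle .$$
Both terms are nonnegative, so (1) gives $\mathcal L_*=\{\lambda\ge0:G(\lambda)\le0\}$. This is a finite linear system, because the maximum is attained at a vertex of $\mathcal Z$. Adding the inequality $-w(\lambda)\le0$ describes $\mathcal L_\circ$. Hoffman's theorem gives $H\ge1$ such that, for $\lambda\ge0$,
$$\operatorname{dist}_1(\lambda,\mathcal L_*)\le HG(\lambda),\qquad D(\lambda)\le H\big(G(\lambda)+[-w(\lambda)]_+\big).$$
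The function $w$ is $1$-Lipschitz for $\|\cdot\|_1$ and nonpositive on $\mathcal L_*$, so $w\le HG$. Hence $[-w]_+=[w]_+-w\le HG-w$, and the last claim follows from $1+H\le2H$. ∎

**Lemma 5:** *Let $W(\tau)=V(\phi(\tau))-V_*+\langle\Lambda(\tau),\Gamma(\tau)\rangle$. For all $k\ge1$ and $\theta\in[0,1]$,*
$$\sum_{\tau=1}^kW(\tau)+k\theta\,G(\bar\Lambda(k))-K_0k\theta^2\le\mathrm{Reg}(k).\tag{6}$$
*For all $\tau$ and all $\lambda\in\mathcal L_*$,*
$$W(\tau)\ge\frac1{2K}\|\ell(\phi(\tau))-\ell_*\|_2^2+\langle\Lambda(\tau)-\lambda,\Gamma(\tau)\rangle.\tag{7}$$

*Proof:* Let $z'$ attain the maximum in $G(\bar\Lambda(k))$, and put $z=z_*+\theta(z'-z_*)$. By (2) and the convexity of $V$,
$$\mathrm{Reg}(k)\ge\sum_{\tau=1}^kW(\tau)+k\big(V_*-V(z)+\langle\bar\Lambda(k),L-z\rangle\big).$$
Since $\nabla V$ is $K$-Lipschitz on $\mathcal Z$, we have $V_*-V(z)\ge\theta\langle\ell_*,z_*-z'\rangle-K_0\theta^2$. Since $z_*\le L$, we have $\langle\bar\Lambda(k),L-z\rangle\ge\theta\langle\bar\Lambda(k),L-z'\rangle$. This proves (6).

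For $t$ between $u,v\in[0,m]$, the Lipschitz property gives $|\ell_r(t)-\ell_r(u)|\ge[\,|\ell_r(v)-\ell_r(u)|-K|v-t|\,]_+$. Integrating and using monotonicity,
$$\int_u^v(\ell_r(t)-\ell_r(u))\,dt\ge\frac{(\ell_r(v)-\ell_r(u))^2}{2K}.$$
Thus $V(z)-V_*\ge\langle\ell_*,z-z_*\rangle+\frac1{2K}\|\ell(z)-\ell_*\|_2^2$ for every $z\in\mathcal Z$. By (1), $\langle\ell_*,z-z_*\rangle\ge-\langle\lambda,z-L\rangle$. Taking $z=\phi(\tau)$ gives (7). ∎

**Lemma 6:** *For $k\in I_j$ and $\lambda\in[0,U_j/2]^{\mathcal R}$,*
$$\sum_{\tau=T_j}^k\langle\Lambda(\tau)-\lambda,\Gamma(\tau)+\varepsilon_j\mathbf 1\rangle\ge F(k)-\frac{T_j^{3/4}}{j^2}\|a_j-\lambda\|_1-C\sqrt{T_j}.$$

*Proof:* Fix a resource and omit the subscripts $j$ and $r$. The caps increase, so $a\in[0,U]$. The projection in $f$ is therefore inactive precisely on an interval $[q_-,q_+]$ containing $0$. Since $\sinh j\ge2^{j-1}\ge U/\varepsilon$, this interval lies in $[-jS,jS]$.

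Put $\Psi(q)=\int_0^q(f(t)-\lambda)\,dt$ and $\hat q=\Pi_{[q_-,q_+]}(q)$. Then
$$\Psi(q)=\varepsilon S\big(\cosh(\hat q/S)-1\big)+(a-\lambda)\hat q+(f(q)-\lambda)(q-\hat q).$$
The first term is at least $S|f(q)-a|-\varepsilon S$, because $\cosh\ge|\sinh|$. The second is at least $-jS|a-\lambda|$. The third equals $(U-\lambda)(q-q_+)$ for $q>q_+$ and is nonnegative otherwise. Hence
$$\Psi(q)\ge S|f(q)-a|+\frac U2[q-jS]_+-jS|a-\lambda|-\varepsilon S.\tag{8}$$

On $(q_-,q_+)$ we have $0\le f'\le(\varepsilon+|f-a|)/S\le2U/S$, and $f$ is constant on each side of this interval. Therefore
$$\Psi(q+x)-\Psi(q)\le(f(q)-\lambda)x+\frac USx^2 .$$
Apply this to the successive backlog increments $x=\Gamma_r(\tau)+\varepsilon$, which are bounded by $m+L_r+1$ in absolute value. There are at most $T$ of them and $\Psi(0)=0$, so
$$\sum_{\tau=T}^k(\Lambda_r(\tau)-\lambda)(\Gamma_r(\tau)+\varepsilon)\ge\Psi(q_r(k))-CTU/S.$$
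Finally, $TU/S=j^3T^{5/12}\le C\sqrt T$ and $\varepsilon S\le\sqrt T$. Insert (8) and sum over the resources. ∎

### C. Proof of the main result

*Proof of Theorem 1:* Put $C_1=1+8H^2K_0$ and $C_2=2+8HK_0$. Choose $j_0$, depending only on the game, such that
$$U_{j_0}\ge2s,\qquad 2H\varepsilon_{j_0}\le1,\qquad \frac{2HC_1}{j_0}+14HC_2\,\varepsilon_{j_0}\le\frac12.\tag{9}$$
The first $j_0$ epochs contain a bounded number of rounds, with bounded prices. For $n$ in these epochs the theorem holds after enlarging $C$. So let $n\in I_J$ with $J>j_0$.

**Step 1: A common inequality for anchors and backlogs.** Let $\lambda_p\in\mathcal L_\circ$ satisfy $\|a_p-\lambda_p\|_1=D(a_p)$. Since $\langle\mathbf 1,\lambda_p\rangle=s$, for $\tau\in I_p$ we have
$$\langle\Lambda(\tau)-\lambda_p,\Gamma(\tau)\rangle=\langle\Lambda(\tau)-\lambda_p,\Gamma(\tau)+\varepsilon_p\mathbf 1\rangle-\varepsilon_pw(\Lambda(\tau)).\tag{10}$$
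As $w$ is affine, summation by parts gives, for $k\in I_j$,
$$\begin{aligned}\sum_{\tau=1}^k\varepsilon(\tau)w(\Lambda(\tau))&=k\varepsilon_jw(\bar\Lambda(k))+\sum_{p=2}^j(\varepsilon_{p-1}-\varepsilon_p)(T_p-1)\,w(a_p)\\&\le k\varepsilon_jw(\bar\Lambda(k))+H\sum_{p=2}^jT_p^{3/4}G(a_p).\end{aligned}\tag{11}$$
The inequality uses Lemma 4 and $0\le\varepsilon_{p-1}-\varepsilon_p\le\varepsilon_p$.

Insert (7), with $\lambda=\lambda_p$ in epoch $p$, into (6). Then use (10), (11), and Lemma 6 in each epoch $p\ge j_0$. The lemma applies because $\|\lambda_p\|_\infty\le s\le U_p/2$. We discard the nonnegative terms $F$ of earlier epochs. The epochs before $j_0$ and the anchor terms with $p\le j_0$ contribute at most a constant, and $\sum_{p\le J}\sqrt{T_p}\le C\sqrt n$.

Write $\Theta(k)=\frac1{2K}\sum_{\tau\le k}\|\ell(\phi(\tau))-\ell_*\|_2^2$. For all $j\ge j_0$, all $k\in I_j$ with $k\le n$, and all $\theta\in[0,1]$, we obtain
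$$\Theta(k)+F(k)+k\big[\theta G(\bar\Lambda(k))-\varepsilon_jw(\bar\Lambda(k))\big]\le A+K_0k\theta^2,\tag{12}$$
where
$$A=C_0B_n+\sum_{p=j_0+1}^JT_p^{3/4}\Big(\frac{D(a_p)}{p^2}+HG(a_p)\Big)\tag{13}$$
and $C_0\ge1$ depends only on the game. Note that $\sqrt n\le A<\infty$.

**Step 2: The bound $A\le CB_n$.** First take $\theta=2H\varepsilon_j$ in (12), which is allowed by (9). Lemma 4 and $k\varepsilon_j^2\le2\sqrt n\le2A$ give
$$\Theta(k)+F(k)+\frac{k\varepsilon_j}H\,D(\bar\Lambda(k))\le C_1A.\tag{14}$$

Next take $\theta=\min\{1,4H\sqrt{A/k}\}$. We have $\theta\ge2H\varepsilon_j$, by (9) and $\varepsilon_j\le2k^{-1/4}\le2\sqrt{A/k}$. Since $w\le HG$, the bracket in (12) is at least $\theta G(\bar\Lambda(k))/2$. Thus
$$G(\bar\Lambda(k))\le\frac{2A}{k\theta}+2K_0\theta\le C_2\Big(\frac Ak+\sqrt{\frac Ak}\Big).\tag{15}$$

For $j_0<p\le J$, apply (14) and (15) at $k=T_p-1\ge T_p/2$, which lies in $I_{p-1}$. This yields
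$$T_p^{3/4}D(a_p)\le2HC_1A,\qquad T_p^{3/4}G(a_p)\le2C_2\big(AT_p^{-1/4}+\sqrt A\,T_p^{1/4}\big).\tag{16}$$
We have $\sum_{p>j_0}p^{-2}\le1/j_0$, $\sum_{p>j_0}T_p^{-1/4}\le7\varepsilon_{j_0}$ and $\sum_{p\le J}T_p^{1/4}\le7n^{1/4}$. Substituting (16) into (13) and using (9),
$$A\le C_0B_n+\frac A2+14HC_2\sqrt A\,n^{1/4}\le C_0B_n+\frac{3A}4+(14HC_2)^2\sqrt n .$$
Hence $A\le CB_n$.

**Step 3: Price error.** If $n=T_J$, then $\Lambda(n)=a_J$. Otherwise $\Lambda_r(n)=f_{J,r}(q_r(n-1))$, so $\|\Lambda(n)-a_J\|_1\le F(n-1)/S_J$. In both cases, (14) and (16) give
$$\mathrm{PE}(n)\le D(a_J)+\|\Lambda(n)-a_J\|_1\le CA\,J^3\,T_J^{-3/4}.$$
Since $T_J>n/2$ and $J\le\log_2(2n)$, this proves (3).

**Step 4: Violation.** Let $k_p=\min\{n,2T_p-1\}$. For every resource,
$$\sum_{\tau=1}^n\Gamma_r(\tau)=\sum_{p=1}^Jq_r(k_p)-\sum_{\tau=1}^n\varepsilon(\tau)\le\sum_{p=1}^Jq_r(k_p)-n^{3/4}.$$
We always have $q_r(k_p)\le CT_p$. For $p\ge j_0$, (14) also gives $q_r(k_p)\le pS_p+2C_1A/U_p$. Enlarging $C$ to cover $p<j_0$, we get
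$$q_r(k_p)\le T_p^{3/4}/p^2+C\min\{T_p,\;B_nT_p^{-1/6}\}\qquad(p\le J).$$
The sum of the minima splits at $T_p=B_n^{6/7}$ into two geometric series, so it is at most $CB_n^{6/7}$. Also $\sum_{p\le J}T_p^{3/4}/p^2=o(n^{3/4})$, so this sum is at most $\frac12n^{3/4}+C$. Therefore
$$\sum_{\tau=1}^n\Gamma_r(\tau)\le CB_n^{6/7}-\tfrac12n^{3/4},$$
which implies (4).

**Step 5: Delay.** By the Cauchy–Schwarz inequality and convexity,
$$\begin{aligned}\mathrm{AD}(n)-n\langle\ell_*,z_*\rangle&=\sum_{\tau\le n}\langle\ell(\phi(\tau))-\ell_*,\phi(\tau)\rangle+\sum_{\tau\le n}\langle\ell_*,\phi(\tau)-z_*\rangle\\&\le C\sqrt{n\Theta(n)}+\sum_{\tau\le n}\big(V(\phi(\tau))-V_*\big).\end{aligned}$$
Here $\Theta(n)\le CB_n$ by (14). Apply (6) with $\theta=0$, and Lemma 6 with $\lambda=0$ in every epoch. The last sum is then at most
$$B_n+C\sqrt n+\sum_{\tau\le n}\varepsilon(\tau)\big(s+w(\Lambda(\tau))\big)+\sum_{p\le J}\frac{T_p^{3/4}}{p^2}\big(s+D(a_p)\big).$$
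The terms containing $s$ total at most $Cn^{3/4}\le C\sqrt{nB_n}$. The others total at most $CA$, by (11), (13), (14) and $w\le D$.

The excess delay is thus at most $C(\sqrt{nB_n}+B_n)$. This proves (5) when $B_n\le n$. When $B_n>n$, it follows from the trivial bound $Cn$. ∎

### D. Proof of consequences of the main result

*Proof of Corollary 2:* Let $h(y)=\log\sum_{\mathcal P}e^{y_{\mathcal P}}$, so that $\mu^{(i)}(k)=\nabla h(Y^{(i)}(k))$. Hoeffding's lemma and the fact that $h$ is $1$-Lipschitz for $\|\cdot\|_\infty$ give
$$h(y-x)\le h(y)-\langle\nabla h(y),x\rangle+\min\{\tfrac12\|x\|_\infty^2,\,2\|x\|_\infty\}.$$
Put $\rho(t)=\min\{t^2/\sqrt n,\,t\}$. Telescoping with $x=\gamma_i\hat g^{(i)}(\tau)$ and using $h(y)\ge y_{\mathcal P}$, we obtain for $k\le n$
$$\sum_{\tau\le k}\langle\hat g^{(i)}(\tau),\mu^{(i)}(\tau)-e_{\mathcal P}\rangle\le C\sqrt n+C\sum_{\tau\le n}\rho\big(\|\hat g^{(i)}(\tau)\|_\infty\big).$$
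We have $\rho(t+t')\le4\rho(t)+4\rho(t')$. Since $\mathcal L_*$ is bounded, $\|g^{(i)}(\tau)\|_\infty\le C(1+\mathrm{PE}(\tau))$. It follows that
$$B_n\le C\Big(\sqrt n+\frac1{\sqrt n}\sum_{k\le n}\mathrm{PE}(k)^2+Z_1+Z_2\Big),\tag{17}$$
where
$$Z_1=\sum_{k\le n}\rho\big(\|\xi(k+1)\|_\infty\big),\qquad Z_2=\sum_{i,\mathcal P}\max_{k\le n}\Big|\sum_{\tau\le k}\langle\xi^{(i)}(\tau+1),\mu^{(i)}(\tau)-e_{\mathcal P}\rangle\Big|.$$

The cap gives $\mathrm{PE}(k)\le Ck^{1/6}$. Multiplying this by (3) and using $B_k\le B_n$,
$$\frac1{\sqrt n}\sum_{k\le n}\mathrm{PE}(k)^2\le CB_n\,n^{-1/12}\log^3(2n).$$
For $n$ beyond a deterministic constant, this term can be absorbed into the left side of (17). For the remaining $n$, the cap bounds $B_n$ by a constant. Hence, for all $n$,
$$B_n\le C(\sqrt n+Z_1+Z_2).\tag{18}$$

**(a)** The sums inside $Z_2$ are martingales with increments at most $2\|\xi(\tau+1)\|_\infty$ in absolute value. Doob's inequality gives $\mathbb EZ_2^2\le Cn$. Also $\mathbb EZ_1\le\sigma^2\sqrt n$. Thus $\mathbb EB_n\le C\sqrt n$.

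By (3), $\mathbb E\,\mathrm{PE}(k)\le C\sqrt n\,k^{-3/4}\log^3(2n)$ for all $k\le n$. This gives the first claim, and the second follows from $\mathrm{PE}(n)\le Cn^{1/6}$. By (4), $\mathrm{ACV}(n)\le CB_nn^{-1/8}$, which gives the bound on its mean. The probability bound follows from (4) and Markov's inequality. The delay bound follows from (5) and Jensen's inequality.

**(b)** Under (N2), the conditional means of the summands of $Z_1$ add up to at most $\sigma^2\sqrt n$. Since $\rho(t)\le t$, the remaining martingale has second moment at most $\sigma^2n$. So (18) gives $\mathbb EB_n^2\le Cn$. Squaring (3) proves the first claim. The second follows because (4) implies $\mathrm{ACV}(n)\le CB_n^2/n$.

**(c)** Under (N3), $Z_1\le\sigma^2\sqrt n$. For large $n$, (4) and (18) show that $\mathrm{ACV}(n)>0$ requires $Z_2\ge n^{7/8}/C$. By the maximal Azuma–Hoeffding inequality and a union bound over $(i,\mathcal P)$, this event has probability at most $C\exp(-n^{3/4}/C)$. Since $\mathrm{ACV}(n)\le Cn$, both claims hold for all $n$ after enlarging $C$. ∎

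### E. Proof of the lower bound

*Proof of Theorem 3:* We may assume that $\sum_k\mathbb E\,\mathrm{PE}(k)<\infty$. Put
$$y(k)=Y_{\{1\}}(k)-Y_{\{2\}}(k),\qquad u(k)=\Gamma_1(k)=\tfrac12\tanh\big(y(k)/2\big),$$
and $\delta(k)=\Lambda_1(k)-\Lambda_2(k)-1$. Then $|\delta(k)|\le\sqrt2\,\mathrm{PE}(k)$, $y(1)=0$, and
$$y(k+1)=y(k)+\gamma\big([-u(k)]_+-\delta(k)+\zeta(k+1)\big).\tag{19}$$
Let $X=\sum_{k\le n}\mathbb E[-u(k)]_+$ and $\mathcal E=\sum_{k\le n}\mathbb E|\delta(k)|$.

**Step 1: Unused capacity requires mispricing.** Let $t$ be the last round in $[n]$ with $y(t)\le0$. Then $[-u(k)]_+=0$ for $t<k\le n$, and $[-u(t)]_+\le\frac12$. Summing (19) over $k<t$ gives, on every sample path,
$$\sum_{k\le n}[-u(k)]_+\le\frac12+\sum_{k\le n}|\delta(k)|+\max_{l\le n}\Big|\sum_{k\le l}\zeta(k+1)\Big|.$$
By Doob's inequality and the identity $|u|=u+2[-u]_+$,
$$X\le\tfrac12+\mathcal E+2\sqrt n,\qquad \sum_{k\le n}\mathbb E|u(k)|\le\mathbb E\,\mathrm{ACV}(n)+2X.\tag{20}$$

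**Step 2: Noise moves the load away from capacity.** Let $b=\sqrt\gamma\le1$ and $\chi(k)=\cos(y(k)/b)$. Averaging (19) over the sign $\zeta(k+1)$,
$$\begin{aligned}\mathbb E[\chi(k+1)\mid\mathcal F_k]&=\cos b\,\cos\Big(\frac{y(k)}b+b\big([-u(k)]_+-\delta(k)\big)\Big)\\&\le\chi(k)\cos b+b\big([-u(k)]_++|\delta(k)|\big).\end{aligned}$$
Take expectations and sum over $k\le n$. Since $|\chi|\le1$ and $1-\cos b\ge b^2/3$,
$$\sum_{k\le n}\mathbb E\chi(k)\le\frac6{b^2}+\frac3b(X+\mathcal E).\tag{21}$$
Concavity of $\tanh$ on $[0,\infty)$ and $\tanh1>\frac23$ give $|u(k)|\ge\frac16\min\{|y(k)|,2\}$. Consequently,
$$\chi(k)\ge1-\min\{2,|y(k)|/b\}\ge1-6|u(k)|/b.$$
Inserting this into (21) and applying (20), we obtain
$$nb\le\frac6b+6\,\mathbb E\,\mathrm{ACV}(n)+15X+3\mathcal E\le\frac6b+6\,\mathbb E\,\mathrm{ACV}(n)+18\,\mathcal E+38\sqrt n .$$
The theorem follows from $18\sqrt2<26$. ∎
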